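# An Output-Sensitive Algorithm for Vertex Enumeration of Degenerate Arrangements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic algorithm that lists the $v$ vertices of an arbitrary arrangement of $n$ hyperplanes in $R^d$, $d\ge 2$. With arithmetic operations and comparisons counted at unit cost:

(a) No assumption is made about concurrent or parallel hyperplanes;

(b) Each vertex is reported exactly once;

(c) The space is $d^{O(1)}n$, whatever the size of the output;

(d) The time is $2^{O(d\log^2 d)}(n\log n+v)$, hence $O(n\log n+v)$ in every fixed dimension.

The same bounds hold for the hyperplanes spanned by $n$ points in $R^d$ and for the facets of a zonotope with $n$ generators in $R^{d+1}$. The analysis rests on a theorem of Beck's type for growing dimension. Consider a real point set, and let $n_k$ be the least number of its points missed by a family of flats of positive dimension whose dimensions sum to at most $k$. If $n_{d-1}$ exceeds a threshold $2^{O(\log^2 d)}$, then the set spans $n_0n_1\cdots n_{d-1}$ hyperplanes, up to a factor $2^{O(d\log^2 d)}$.

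## 1. Introduction

Avis and Fukuda [2] showed how to list the vertices of a hyperplane arrangement without storing them. Their method spends $O(n^2d)$ time on each *dictionary*, that is, on each set of $d$ hyperplanes meeting in a single point. It is output sensitive when every vertex lies on exactly $d$ hyperplanes. A degenerate arrangement, however, can have $\Theta(n^d)$ dictionaries and only $O(n)$ vertices. We show that degeneracy need cost only a factor depending on the dimension, and that the output still need not be stored.

The method is easiest to describe in the dual, where we are given $n$ points and want the hyperplanes they span. Points on two skew lines in $R^3$ span few planes, because every spanned plane contains one of the lines. More generally, suppose the points lie on flats whose dimensions sum to less than $d$. Then every spanned hyperplane contains one of these flats, so we may project from each flat in turn and recurse.

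The algorithm therefore computes, for each $k<d$, flats of total dimension at most $k$ that miss nearly as few points as possible. Hyperplanes containing one of these flats are found recursively. Every other hyperplane has a basis with one point from each of the $d$ sets of missed points. If the last of these sets is small, we recurse on its points too. Otherwise we try all such bases. The main work is to prove that this exhaustive step is not wasteful.

The earlier algorithms fall into two groups. Those in the first group are not output sensitive for degenerate input. They include the pivoting methods [2], [8], and the $O(n^d)$ methods for fixed $d$ of Edelsbrunner, O'Rourke and Seidel [11] and of Edelsbrunner and Guibas [10]. Montina's method [17] is linear in the number of flats of all dimensions, which may greatly exceed $v$. The second group consists of the matroid algorithms of Seymour [21] and Khachiyan et al. [14]. Their time is polynomial in $n$, $d$ and $v$, but they store the output and combine pairs of its members, so their bounds are at least quadratic in $v$. We know of no earlier bound of the form $f(d)\,n^{O(1)}v$, even with unlimited space.

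The counting problem goes back to Beck [5]. The closest result is due to Lund [16], who introduced the numbers $n_k$ (written $n-g_k$ there). He proved, for fixed $d$ and large $n_{d-1}$, that the number of spanned hyperplanes is $\Theta(n_0\cdots n_{d-1})$. Do [7] independently proved a special case. Their constants are unspecified functions of $d$. We give a different proof, with a quasi-polynomial threshold and a loss that is optimal up to one factor $\log d$ in the exponent. It also leaves out the vertices at infinity, as our application requires.

Section 2 puts the problems in a common form and Section 3 gives the algorithm. Section 4 proves the counting theorem, from which Section 5 derives the running time. Section 6 contains an example.

## 2. Configurations and Covers

From now on, dimension means linear dimension. A *point* of a real vector space is a subspace of dimension one, and a *line* is a subspace of dimension two. For a set $S$ of points and a subspace $V$, we write $S\cap V$ for the points of $S$ contained in $V$.

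A *configuration* $(X,E,e)$ consists of a real vector space $X$ of dimension $d+1$, a set $E$ of $n$ distinct points, and a non-zero vector $e$. A *vertex* is a hyperplane of $X$ that is spanned by points of $E$ and does not contain $e$.

For a subspace $F$, let $E/F$ be the set of distinct images in $X/F$ of the points of $E$ outside $F$. If $F$ is spanned by points of $E$ and $e\notin F$, then the vertices of $(X/F,E/F,e+F)$ correspond exactly to the vertices that contain $F$.

### 2.1. Vertices of an arrangement

Represent the hyperplane $b_iy=c_i$ of $R^d$ by the point spanned by $(b_i,-c_i)$, remove repetitions by sorting, and let $e=(0,\ldots,0,1)$. The hyperplanes of $R^{d+1}$ that avoid $e$ are the orthogonal complements of the vectors $(y,1)$. Such a hyperplane is spanned by points of $E$ exactly when $y$ is a vertex of the arrangement.

### 2.2. Spanned hyperplanes and facets of zonotopes

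To list all hyperplanes spanned by $E$, take a basis $e_0,\ldots,e_d$ of $X$. For each $i$, list the vertices of $(X,E,e_i)$ and keep those containing $e_0,\ldots,e_{i-1}$. In homogeneous coordinates this gives the hyperplanes spanned by a point set in $R^d$. Applied to the generators of a full-dimensional zonotope in $R^{d+1}$, it gives the pairs of opposite facets.

### 2.3. Covers and sparse sets

A *cover* is a finite, possibly empty, family $\mathcal W$ of subspaces of dimension at least two. Its *cost* is
$$c(\mathcal W)=\sum_{W\in\mathcal W}(\dim W-1),$$
so $|\mathcal W|\le c(\mathcal W)$. A point is *covered* if it lies in a member of $\mathcal W$. We write $u(\mathcal W)$ for the number of uncovered points in the point set under discussion. For the set $E$, put
$$n_k=\min\{u(\mathcal W): c(\mathcal W)\le k\}.$$
Thus $n=n_0\ge n_1\ge\cdots$.

**Proposition 2.1.** Let $c(\mathcal W)\le k$, and let $H$ be a subspace containing no member of $\mathcal W$. The covered points in $H$ span a subspace of dimension at most $k$. Hence, if $H$ is a hyperplane spanned by points of $E$, it contains $d-k$ independent uncovered points of $E$.

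**Proof:** Each $W\in\mathcal W$ meets $H$ in dimension at most $\dim W-1$. □

For positive integers $t$ and $h$, call a set $S$ of points *$(t,h)$-sparse* if
$$|S\cap V|\le t(\dim V-1)+h\quad\text{for every subspace }V\ne0. \tag{2.1}$$
Call $V$ *tight* if equality holds. A tight subspace is spanned by its points of $S$. The following is an instance of the standard construction of a matroid from a submodular function [12].

**Proposition 2.2.** Every maximal $(t,h)$-sparse subset $S$ of a finite point set has size
$$\min_{\mathcal W}\ \big(t\,c(\mathcal W)+h|\mathcal W|+u(\mathcal W)\big).$$
The minimum is attained by the maximal tight subspaces of dimension at least two. In particular, the sparse sets are the independent sets of a matroid.

**Proof:** By (2.1), every cover gives an upper bound on $|S|$. If $V$ and $V'$ are tight and $V\cap V'\neq0$, then
$$|S\cap(V+V')|\ge |S\cap V|+|S\cap V'|-|S\cap V\cap V'|\ge t(\dim(V+V')-1)+h,$$
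so $V+V'$ is tight. Distinct maximal tight subspaces therefore share no point. By maximality of $S$, each point outside $S$ lies in a tight subspace, which must have dimension at least two. So the stated cover leaves only points of $S$ uncovered, and it gives equality. □

## 3. Enumeration of Vertices

### 3.1. Finding the covers

**Proposition 3.1.** Let $d\ge2$. In $d^{O(d)}n\log n$ time and $d^{O(1)}n$ space we can find covers $\mathcal W_0,\ldots,\mathcal W_{d-1}$, with members spanned by points of $E$, such that
$$c(\mathcal W_k)\le k,\qquad u(\mathcal W_k)\le 2d^2(n_k+1).$$

**Proof:** We use $(d,1)$-sparse sets. They have at most $d^2+1$ points. So we can test sparsity, and find the maximal tight subspaces, by trying $d^{O(d)}$ spanned subspaces.

Partition $E$ into sparse sets $I_1,I_2,\ldots$ by putting each point in turn into the first set that can accept it. (The idea is that of the forest decomposition in [18].) At all times $I_j$ is a maximal sparse subset of $I_j\cup I_{j+1}\cup\cdots$, so the matroid closures of the $I_j$ are nested. Hence the sizes are non-increasing, and the first set accepting a point can be found by binary search.

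Fix $k<d$, and let $q$ be the number of sets $I_j$ with more than $(d+1)k$ points. By (2.1), a cover of cost at most $k$ misses a point of each of them, so $q\le n_k$. Apply Proposition 2.2 to $I_{q+1}$. It gives a cover $\mathcal W_k$ of $I_{q+1}\cup I_{q+2}\cup\cdots$ with
$$d\,c(\mathcal W_k)+u(\mathcal W_k)\le (d+1)k<d(k+1).$$
So its cost is at most $k$, and it misses at most $(d^2+1)q+d^2$ points of $E$. □

Let $U_k$ be the set of points missed by at least one of $\mathcal W_k,\ldots,\mathcal W_{d-1}$, and let $m_k=|U_k|$. Then
$$E=U_0\supseteq U_1\supseteq\cdots\supseteq U_{d-1},\qquad m_k\le 2d^3(n_k+1). \tag{3.1}$$
Call a vertex *light* if it contains no member of any $\mathcal W_k$.

### 3.2. Light vertices

As in [2], we report a vertex only at its lexicographically least basis.

**Proposition 3.2.** If $d\ge 2$ and $m_{d-1}\ge1$, the light vertices can be listed without repetition in $d^{O(1)}(n\log n+m_0m_1\cdots m_{d-1})$ time and $d^{O(1)}n$ space.

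**Proof:** Order $E$ so that each $U_k$ is an initial segment. The least basis $x_1<\cdots<x_d$ of a vertex $H$ is obtained by taking $x_j$ to be the first point of $E\cap H$ outside $F_{j-1}=x_1+\cdots+x_{j-1}$. If $H$ is light, Proposition 2.1 gives $x_j\in U_{d-j}$.

We run through the increasing sequences $x_1,\ldots,x_{d-2}$ with $x_j\in U_{d-j}$. There are at most $m_2\cdots m_{d-1}$ of them. We keep a sequence only if each $x_j$ is the first point of $E\cap F_j$ outside $F_{j-1}$. It suffices to process each sequence in $d^{O(1)}m_1n$ time.

Let $F=F_{d-2}$. The hyperplanes containing $F$ form a projective plane. Those that also contain a given point $p$ outside $F$ form a line $\ell_p$ of this plane, and the spanned hyperplanes are the crossings of these lines. When several points of $U_1$ give the same line, we keep the first.

For each remaining $x\in U_1$ we walk along $\ell_x$. We report a crossing $H$ if it is a light vertex, if no line through it comes from a point earlier than $x$, and if $x>x_{d-2}$ (a vacuous condition for $d=2$). These conditions say that the least basis of $H$ begins with $x_1,\ldots,x_{d-2},x$. So every light vertex is reported once.

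It remains to produce the crossings in order along each line. Choose a generic affine chart, simulated symbolically at constant cost per comparison. The topological sweep [10] of the lines from $U_1$ takes $O(m_1^2)$ time and $O(m_1)$ space. It presents the crossings on each line in order, with coincident crossings consecutive. The walks are interleaved, and each keeps $O(1)$ indices of state.

The points outside $U_1$, if any, lie on the single line $W\in\mathcal W_1$, along which we sort them once. If $W\cap F\neq0$, a hyperplane containing $F$ and a further point of $W$ is not light, so these points can be ignored. Otherwise their lines form a pencil whose centre $F+W$ is not light. A line $\ell_x$ through the centre crosses the pencil only there. Any other $\ell_x$ crosses it in the cyclic order of the points on $W$. We find the starting point and direction in $O(n)$ time, and merge these crossings into the walk with one pointer. □

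### 3.3. The search

The algorithm is given in Figure 3.1. The number $\Lambda(d)$ is the threshold of Theorem 4.1 below. Its value affects only the running time.

```
procedure search (X, E, e);                     /* dim X = d + 1 */
  if d = 0 then report the zero subspace
  else if d = 1 then report each point of E not containing e
  else begin
    compute the covers W(0), ..., W(d-1) and the sets U(k);
    List := all members of these covers;
    if |U(d-1)| <= 2 d^3 (Λ(d) + 1)
      then append the points of U(d-1) to List
      else report the light vertices;
    for each F in List with e not in F do
      for each H/F reported by search (X/F, E/F, e + F) do
        if H contains no earlier entry of List then report H
  end
```

Figure 3.1

**Proposition 3.3.** Procedure *search* reports every vertex exactly once.

**Proof:** We use induction on $d$. A vertex containing an entry of *List* is reported once, through the first such entry. If the points of $U_{d-1}$ were appended, Proposition 2.1 shows that there are no other vertices. Otherwise the other vertices are exactly the light ones. □

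Each vertex is passed up the recursion as soon as it is found, and none is stored.

## 4. The Number of Vertices

**Theorem 4.1.** There is a non-decreasing function $\Lambda(d)=2^{O(\log^2d)}$ with the following property. If $d\ge 2$ and a configuration has $n_{d-1}\ge\Lambda(d)$, then its number $v$ of vertices satisfies
$$\Lambda(d)^{-d}\prod_{k=0}^{d-1}n_k\ \le\ v\ \le\ d^{2d}\prod_{k=0}^{d-1}n_k .$$

The lower bound must lose a factor $2^{\Omega(d\log d)}$, since many points in general position have $n_k=n-2k$ and $v\le\binom nd$.

The upper bound is easy. We show by induction that any $E$ spans at most $d^{2d}\prod_{k<d}\max(n_k,1)$ hyperplanes, the cases $d\le1$ being trivial. Take an optimal cover for each $k<d$. By Proposition 2.1, a spanned hyperplane containing no member of these covers has a basis with one point from each uncovered set. So there are at most $\prod n_k$ such hyperplanes. The covers have fewer than $d^2$ members $W$. Passing to $E/W$ does not increase any $n_k$, so induction bounds the remaining hyperplanes.

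For the lower bound we build a vertex by projecting from one point at a time. We must show that many choices are available at each step, and that they do not lead to a dead end. These are the purposes of Sections 4.1 and 4.2 respectively. Put $r=d+1$. We use three known facts.

**(F1)** *Matroid union* [20, Ch. 42]. In a matroid on $S$, the largest union of $t$ independent sets has size $\min_{A\subseteq S}(|S\setminus A|+t\operatorname{rank}A)$.

**(F2)** *Szemerédi–Trotter* [22]. Given a set $Y$ of $N$ real points and $j\ge2$, the number of lines containing at least $j$ of them is $O(N^2/j^3+N/j)$. By generic projection this holds in every dimension. Summing over dyadic ranges gives an absolute constant $C_0\ge1$ such that, for $0<\gamma\le1/2$,
$$\sum_{L:\ 1/\gamma<|Y\cap L|\le\gamma N}|Y\cap L|^2\le C_0\gamma N^2 .$$

**(F3)** *Vapnik–Chervonenkis* (see [1, Ch. 14]). Let $Y$ be a set of points in a space of dimension at most $r$, and let $0<\delta\le 1/2$. For an absolute constant $C_1$ and every integer $m$ with $C_1r\delta^{-2}\log(r/\delta)\le m\le|Y|$, some $m$-subset $S$ of $Y$ satisfies
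$$|S\cap V|/m\le|Y\cap V|/|Y|+\delta\quad\text{for all subspaces }V.$$
The theorem applies because a set shattered by subspaces is independent, and so has at most $r$ points.

### 4.1. Keeping points distinct

The next proposition is a form of the quantitative Sylvester–Gallai theorems of [3] and [9]; see [15] for related degree bounds. The proof uses the scaling of Barthe [4] and Forster [13].

**Proposition 4.2.** Let the point set $P$ be a union of $t$ independent sets. For at least half of the points $x\in P$, the set $P/x$ contains a union of t independent sets with at least $|P|-17t$ points.

**Proof:** Represent each point by a vector $p$, and for $z\in R^P$ put
$$A=I+\sum_p e^{z_p}pp^T,\qquad \varphi(z)=\log\det A-\frac1{2t}\sum_p z_p .$$
By the Cauchy–Binet formula, $\det A$ is a combination, with positive coefficients, of the terms $\exp\sum_{p\in J}z_p$ over all independent sets $J$. The points with $z_p>0$ split into $t$ independent sets, and one of these carries at least a $1/t$ share of their total. Hence
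$$\varphi(z)\ge \text{const}+\frac1{2t}\sum_p|z_p|,$$
and $\varphi$ has a minimum. At the minimum, $e^{z_p}p^TA^{-1}p=1/(2t)$ for all $p$. The unit vectors $w_p$ in the directions $A^{-1/2}p$ therefore satisfy $\sum_p w_pw_p^T=2t(I-A^{-1})$, and so
$$\sum_{p,q}\langle w_p,w_q\rangle^2\le 2t|P|.$$

For $m$ unit vectors in a space of dimension two, the corresponding sum is at least $m^2/2$. If $m\ge3$, the terms with $p\ne q$ thus sum to at least $m^2/2-m\ge m(m-1)/4$. It follows that at most $8t|P|$ ordered pairs of distinct points span a line containing a third point of $P$.

At least half of the points $x$ therefore have at most $16t$ such partners. Delete these partners. The remaining points other than $x$ have distinct images modulo $x$. Deleting at most one more point from each of the $t$ sets makes that set independent modulo $x$. □

### 4.2. Avoiding dead ends

Let $\varepsilon=1/(20r^2)$. For a point set $G$, a positive integer $i$ and a positive multiple $t$ of $1/\varepsilon$, define
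$$R_i(G,t)=\min_{\mathcal W}\ \big(c(\mathcal W)+i\varepsilon|\mathcal W|+u(\mathcal W)/t\big).$$
Roughly, this is the cost of covering all but about $t$ points. By Proposition 2.2, the maximal $(t,i\varepsilon t)$-sparse subsets of $G$ have size $tR_i(G,t)$. We show that projection from a point lowers this quantity by little more than one, with a number of exceptions that does not depend on $|G|$.

**Proposition 4.3.** Let $B=\varepsilon^{-a}$, where $a$ is a sufficiently large absolute integer constant. Let $G$ be a point set in a space of dimension at most $r$, let $t$ be a positive multiple of $B$, and let $1\le i\le r$. Then all but at most $Bt/100$ points $x\in G$ satisfy
$$R_{i+1}(G/x,t)\ge R_i(G,t)-1-2i\varepsilon. \tag{4.1}$$

**Proof:** Put $h=i\varepsilon t\le t$ and $\gamma=\varepsilon^2/(32C_0r^2)$. Suppose that the set $Z$ of points violating (4.1) has more than $Bt/100$ elements. We will find a point of $Z$ that satisfies (4.1).

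*A well spread part of $Z$.* Let $\psi(2)=\gamma$ and $\psi(j)=(j-1)(j-2)$ for $j\ge3$. Choose a subspace $W$, of dimension $s\ge2$, that maximizes $|Z\cap W|/\psi(s)$. Put $Y=Z\cap W$ and $N=|Y|$. Comparison with the whole space gives $N\ge\gamma|Z|/r^2$. So, by the choice of $a$, both $t$ and $N/t$ exceed each fixed polynomial in $r$ needed below.

For a proper subspace $V\subset W$ of dimension $j\ge2$, maximality gives
$$|Y\cap V|\le N\,\frac{\psi(j)}{\psi(s)}\le N\,\frac{j-2+\gamma}{s-1}. \tag{4.2}$$
By (F3) with $\delta=\gamma/r$, there is a set $S_0\subseteq Y$ of size $t(s-1)$ such that every such $V$ has
$$|S_0\cap V|\le t(j-2+2\gamma)\le t(j-2+\varepsilon). \tag{4.3}$$
In particular $S_0$ is $(t,h)$-sparse. Extend it to a maximal $(t,h)$-sparse set $S\subseteq G$, so that $|S|=tR_i(G,t)\le rt$. Let $S_1$ be the part of $S$ outside $W$. For any subspace $V$, applying (2.1) to $V+W$ and subtracting $|S_0|$ gives
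$$|S_1\cap V|\le t\big(\dim V-\dim(V\cap W)\big)+h. \tag{4.4}$$
Choose any $S_2\subseteq S_0$ of size $t(s-2)$, and let $S'=S_1\cup S_2$. Since $|S\cap W|\le t(s-1)+h$, we have $|S'|\ge|S|-t-h$. We will show that $S'$ remains nearly sparse modulo a suitable $x\in Y$.

*Exceptional points.* Call a point $x$ of $W$ *exceptional* if some subspace $V$ with $\dim V\ge2$ and $V\cap W=x$ has
$$|S_1\cap V|>t(\dim V-2)+h+\varepsilon t. \tag{4.5}$$
We claim that there are at most $r/\varepsilon^2$ exceptional points. By (4.4) and (F1), all but at most $h$ points of $S_1$ can be partitioned into sets $I_1,\ldots,I_t$, each independent modulo $W$.

Let $x$ and $V$ be as in (4.5). Each $I_j$ has at most $\dim V-1$ points in $V$, so by (4.5) more than $\varepsilon t$ of the $I_j$ have exactly this many. For such a $j$, the span $V_j$ of $I_j\cap V$ is a hyperplane of $V$. By (2.1) it contains at most $t(\dim V-2)+h$ points of $S$. So more than $\varepsilon t$ points $p\in S_1\cap V$ lie outside $V_j$, and for each of them $V_j+p=V$ contains $x$. Since the span of $I_j$ meets $W$ only in $0$,
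$$\operatorname{span}(I_j\cup\{p\})\cap W=x .$$
The pair $(j,p)$ thus determines $x$. There are at most $rt^2$ pairs, and each exceptional point accounts for more than $\varepsilon^2t^2$ of them. This proves the claim.

*Collisions.* For $x\in Y\setminus S$, let $b(x)$ be the number of points of $S'$ that have the same image modulo $x$ as another point of $S'$. Then
$$\sum_x b(x)\le\sum_L|Y\cap L|\,|S'\cap L|,$$
where $L$ ranges over the lines with at least two points of $S'$.

Each such line has $|Y\cap L|\le\gamma N$. Indeed, a line not in $W$ contains at most one point of $Y$, and (4.2) applies to a line properly contained in $W$. The case $L=W$ does not occur, because $S_2$ is empty when $s=2$.

Counting pairs of points of $S'$ gives $\sum_L|S'\cap L|\le r^2t^2$ and $\sum_L|S'\cap L|^2\le2r^2t^2$. We use the first bound for the lines with $|Y\cap L|\le1/\gamma$. For the other lines we use the second bound, (F2) and the Cauchy–Schwarz inequality. Since $N\ge4r^2t/(\gamma\varepsilon)$, this yields
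$$\sum_x b(x)\le r^2t^2/\gamma+rtN\sqrt{2C_0\gamma}\le\varepsilon tN/2 .$$
So fewer than $N/2$ points have $b(x)>\varepsilon t$. As $N/2>rt+r/\varepsilon^2$, there is a non-exceptional $x\in Y\setminus S$ with $b(x)\le\varepsilon t$.

*Conclusion.* Let $V$ contain this $x$, with $\dim V\ge2$, and let $j=\dim(V\cap W)$. If $j=1$, then $V$ contains no point of $S_2$ and (4.5) fails. If $j\ge2$, then $|S_2\cap V|\le t(j-2+\varepsilon)$, by (4.3) or by the size of $S_2$, and we add (4.4). In both cases
$$|S'\cap V|\le t(\dim V-2)+h+\varepsilon t .$$
After the $b(x)$ colliding points are deleted, $S'$ therefore maps injectively onto a $(t,(i+1)\varepsilon t)$-sparse subset of $G/x$. This subset has at least $|S|-t-h-\varepsilon t$ points. Hence $x$ satisfies (4.1), a contradiction. □

### 4.3. Proof of the lower bound

Set
$$J=\lceil40\ln r\rceil,\qquad Q=B^{J+1},\qquad M=200rQ^2,\qquad \Lambda(d)=8rBQ^2\cdot dM .$$
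Then $\Lambda(d)=2^{O(\log^2d)}$. Assume $n_{d-1}\ge\Lambda(d)$.

*The process.* We start with $F=0$. A *step* chooses a point of $E/F$ and adds it to $F$. We write $k=\dim F$, and stop when $k=d$. All other choices below are made by a fixed rule, so that a run is determined by its steps.

The steps are grouped into *stages*. These are indexed by the powers $T$ of $Q$ in decreasing order, from the least power that is at least $n$ down to $Q$ itself.

At the start of stage $T$, let $F_0=F$ and take a cover $\mathcal W$ attaining $R_1(E/F_0,T)$. Let $\kappa$ be its cost and $D\subseteq E/F_0$ the set of covered points. Comparison with the cover $\{X/F_0\}$ gives
$$\kappa\le d-k,\qquad u(\mathcal W)\le rT. \tag{4.6}$$
Also $R_1(D,T)\ge\kappa$, since a cheaper cover of $D$ would improve on $\mathcal W$. Hence $R_1(D,t)\ge\kappa$ for $t\le T$. We pick one non-zero vector from each member of $\mathcal W$ and declare it *forbidden* for the rest of the run. The vector $e$ is also forbidden. At most $r$ vectors are ever forbidden.

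The stage consists of $\kappa$ steps, possibly none. They are grouped into *phases* with parameters $t=T,\ T/B,\ T/B^2,\ldots$. A phase that begins with $\kappa'$ steps of the stage remaining performs $\lceil\kappa'/40\rceil$ of them. So a stage has at most $J$ phases, and
$$t\ge B^2T/Q. \tag{4.7}$$
Each phase maintains a *pool* $P\subseteq D/F$ that is a union of $t$ independent sets. Here $D/F$ is the image of $D$ in $X/F$. Let $i$ be the number of steps already made in the stage. The next step may choose any $x\in P$ such that:

1. the conclusion of Proposition 4.2 holds for $x$, and the set it provides becomes the new pool;
2. for each power $t'$ of $B$ with $B\le t'<t$, inequality (4.1) holds at $t'$ for $D/F$ with index $i+1$, and for $E/F$ with index $k+1$;
3. $x$ does not contain the image of a forbidden vector;
4. $x$ is the image of at most $M$ points of $D$.

Since $\sum_{j\le d}2j\varepsilon\le1/20$, condition 2 gives
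$$R_{i+1}(D/F,t')\ge\kappa-i-1/20, \tag{4.8}$$
$$R_{k+1}(E/F,t')\ge R_1(E,t')-k-1/20. \tag{4.9}$$
In (4.8), $t'$ is any power of $B$ with $B\le t'\le T$ that is smaller than the parameters of all earlier steps of the stage. In (4.9), $t'\ge B$ is any power of $B$ smaller than the parameters of all earlier steps of the run.

*The size of $D$.* At the end of a stage, $F/F_0$ is spanned by $\kappa$ independent points of $D$, and by condition 3 it contains no member of $\mathcal W$. It must therefore meet each $W\in\mathcal W$ in dimension exactly $\dim W-1$. So each $W$ collapses to a point, and (4.6) gives $|E/F|\le rT+r$. It follows that $|D|\le2rQT$ in every stage $T$. This includes the first stage, where $|D|\le n\le T$.

*Each step has many choices.* At the start of a phase with parameter $t$, (4.8) provides a sparse subset of $D/F$ with at least $t(\kappa'-1/20)$ points. It has at most $t\dim V$ points in each subspace $V$, so by (F1) it is a union of $t$ independent sets. We take it as the pool. Before each step of the phase,
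$$|P|\ge t\left(\kappa'-\frac1{20}-\frac{17\kappa'}{40}\right)\ge \frac t2 .$$
So at least $t/4$ points satisfy condition 1. By Proposition 4.3, condition 2 excludes at most $2(B/100)(2t/B)=t/25$ points. Condition 3 excludes at most $r\le t/100$ points. Condition 4 excludes at most $2rQT/M\le t/100$ points, by (4.7). At least $t/8\ge T/(8Q)$ choices remain.

*Each step occurs early enough.* At the start of stage $T$, all earlier parameters are at least $B^2T$, by (4.7). So (4.9) applies with $t'=BT$. On the other hand, the cover $\mathcal W$ and (4.6) show that
$$R_{k+1}(E/F,BT)\le\kappa+r^2\varepsilon+r/B\le\kappa+1/10 .$$
Hence $k+\kappa\ge R_1(E,BT)-3/20$.

Let $j<d$ and suppose $n_j\ge rBT$. Every cover of $E$ has either cost at least $j+1$ or at least $rBT$ uncovered points, so $R_1(E,BT)\ge j+1$. As $k+\kappa$ is an integer, step $j+1$ is made no later than stage $T$.

Since $n_j\ge rBQ$, there is a largest stage index $T$ with $n_j\geq rBT$, and it exceeds $n_j/(rBQ)$. So every run makes $d$ steps, and step $j+1$ always has at least $n_j/(8rBQ^2)$ choices. By condition 3, the final $F$ is a vertex.

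*Few runs end at the same vertex.* Fix a vertex $H$ and a partial run that can be completed to end at $H$. Let $F_0$, $\mathcal W$, $\kappa$ and $D$ belong to the stage of its next step; they are determined by the partial run.

The subspace $H/F_0$ contains no member of $\mathcal W$. By Proposition 2.1, its points of $D$ span at most $\kappa$ dimensions. In a completion ending at $H$, all these points therefore lie in $F/F_0$ by the end of the stage. Each of them maps to the chosen point at the step where it enters, so by condition 4 there are at most $dM$ of them. Every choice for the next step that can lead to $H$ is the image of one of these points.

Thus at most $(dM)^d$ runs end at $H$, and
$$v\ \ge\ \frac1{(dM)^{d}}\prod_{j=0}^{d-1}\frac{n_j}{8rBQ^2}\ =\ \Lambda(d)^{-d}\prod_{j=0}^{d-1}n_j .$$
This completes the proof of Theorem 4.1. □

## 5. Complexity

We count real arithmetic operations and comparisons at unit cost.

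**Theorem 5.1.** Let $n,d\ge2$. The $v$ vertices of any arrangement of $n$ hyperplanes in $R^d$ can be listed deterministically, without repetition, in
$$2^{O(d\log^2d)}(n\log n+v)$$
time and $d^{O(1)}n$ space. The same holds for the $v$ hyperplanes spanned by $n$ points in $R^d$, and for the $v$ facets of a full-dimensional zonotope with $n$ generators in $R^{d+1}$.

**Proof:** In each call of *search*, *List* has at most $d^2+2d^3(\Lambda(d)+1)$ entries. The recursion has depth at most $d$, so there are $2^{O(d\log^2d)}$ calls. The configuration of each call has at most $n$ points and at most $v$ vertices.

In one call, the covers cost $d^{O(d)}n\log n$. Forming a quotient and removing its repeated points costs $d^{O(1)}n\log n$. Testing a vertex against *List* costs $2^{O(\log^2d)}$, and each entry of *List* returns at most $v$ vertices.

Suppose that a call lists its light vertices. For this paragraph, let $d$, $n_k$ and $m_k$ refer to that call. The test in Figure 3.1 and (3.1) give $n_{d-1}>\Lambda(d)$. By (3.1) and Theorem 4.1,
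$$m_0\cdots m_{d-1}\le(4d^3)^d\,n_0\cdots n_{d-1}\le\big(4d^3\Lambda(d)\big)^d\,v .$$
Proposition 3.2 now gives the time bound.

At most $d+1$ calls are active at once, and each uses $d^{O(1)}n$ space. The remaining assertions follow from Section 2.2. □

For fixed $d$ the time is $O(n\log n+v)$ and the space is $O(n)$. If the input may repeat hyperplanes, this time is optimal for algebraic computation trees. Indeed, the hyperplanes $y_1=c_i$ together with $y_2=0,\ldots,y_d=0$ have one vertex for each distinct $c_i$, and element distinctness needs $\Omega(n\log n)$ operations [6].

## 6. Example

Let $q$ be large, and consider the $2q$ planes in $R^3$
$$y_3=i,\qquad y_2=i\,y_1,\qquad i=1,\ldots,q .$$
This arrangement has $q\binom q2$ dictionaries and $q^2+1$ lines, but its only vertices are the $q$ points $(0,0,i)$.

In the configuration, the first family lies on a line $W_1$ containing $e$, and the second lies on a line $W_2$ skew to $W_1$. So $(n_0,n_1,n_2)=(2q,q,0)$. The only cover that meets the bound of Proposition 3.1 for $k=2$ is $\{W_1,W_2\}$. Hence $U_2$ is empty and there are no light vertices. The entry $W_1$ is skipped because it contains $e$. The quotient by $W_2$ has $d=1$, and its $q$ points are the vertices. The total time is $O(q\log q)$.

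Now add the plane $y_1=1$, represented by a point $p$. Then $U_2=\{p\}$, and $p$ is appended to *List*. The quotient by $p$ describes a $q\times q$ grid of lines in the new plane. It has $d=2$ and $n_1=q$, so this call uses the sweep. It finds the $q^2$ new vertices $(1,i,j)$ in $O(q^2)$ time.

## 7. Concluding Remarks

Theorem 5.1 gives polynomial space together with time polynomial in $n$ and $v$ whenever $d\log^2d=O(\log(n+v))$. It does not give this for all $d$. When $n$ is polynomial in $d$, the bound is no better than that of trying all $d$-subsets. A polynomial dependence on $d$ would need a new idea, because the loss in Theorem 4.1 is at least $2^{\Omega(d\log d)}$. We do not know whether $\Lambda(d)$ can be taken polynomial in $d$. The extra logarithm comes from the $O(\log d)$ phases in a stage.

Theorem 4.1 also gives information in high dimension. For the points of $\{0,1\}^d$, a cover of cost $d-1$ contains at most half of them. So they span at least $2^{d^2-O(d\log^2d)}$ hyperplanes. The leading term of this exponent was known from the study of random $\pm1$ vectors [19]; here it follows from the covering property alone.

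The counting theorem depends on the field. For a full projective geometry over a large field with $q$ elements, every $n_k$ with $k<d$ has order $q^d$, and yet $v=q^d$. So our analysis does not extend to arbitrary matroids.
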